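# CALIBRATION EXTRAPOLATION WITHOUT INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does calibration at the first $K$ Best-of-N budgets limit the error at every later one? Anonymous (2026) bounds that error by an explicit number $d_{K,N}$ and exhibits one model with error $\frac{3}{16}d_{K,N}$ at all budgets. The existing proof solves a problem of best $L^1$ polynomial approximation. We prove the same theorem, with the same hypotheses and constants, without approximating the selection weight. A short induction compares every calibrated residual with one step function, using only the fact that a sequence with $a_0=0$ and $a_{n+1}\ge ca_n$, where $c\ge0$, stays nonnegative. The argument needs no interpolant, remainder formula, sine expansion, or duality.

## 1 INTRODUCTION

Best-of-N selection returns the highest-scoring of $N$ candidate answers. A confidence report that is accurate for the winner of a small pool can be inaccurate for the winner of a large one. The main theorem of Anonymous (2026) determines how inaccurate it can be, up to a constant factor.

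**Theorem** (Informal; see Thm. 1)**.** *Full calibration at budgets $1,\dots,K$ forces the calibration error at budget $N$ to be at most an explicit alternating sum $d_{K,N}$, whose first nonzero value is $d_{K,K+1}=(K+1)4^{-K}$. One model that reports its raw score meets these constraints and has error exactly $\frac3{16}d_{K,N}$ for all $N$.*

Our contribution is a simpler proof. We subtract the residual from a step function of the candidate's rank that takes the values $\pm1$ and switches at $K$ points. The residual lies in $[-1,1]$, so the difference inherits the signs of the step function. Its first $K$ moments vanish. Multiplying by a linear factor removes one sign change at the cost of one vanishing moment, and induction shows that all its moments are nonnegative. This is the upper bound, for every budget at once.

**Related Work.** The statement, the step function, and the model for the lower bound are taken from Anonymous (2026). Fitas (2026, Thm. 1 and Sec. S1) obtains the same alternating sum as the exact ambiguity in Best-of-N accuracy left by the first $K$ budgets. Both papers follow the classical route to best $L^1$ approximation (see Nakatsukasa and Townsend, 2021). They establish an orthogonality relation through a sine expansion, interpolate $Nu^{N-1}$ at Chebyshev nodes, and determine the sign of the remainder from a $K$th derivative.

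The principle used here is also classical. Lem. 2 is an instance of the relation between sign changes and moments found in Fejér (1914) and in the crossing criteria of Karlin and Novikoff (1963) and Denuit et al. (1998). Multiplication by a linear factor is the familiar device behind Descartes' rule of signs (Pólya and Szegő, 1976, Part V). We claim neither as new, and we prove the instance we need. The sum over roots of unity in Eq. (7) appears in Anonymous (2026, App. C.3), where it is used for asymptotics. We use it in place of the orthogonality calculation.

**Organization.** Sec. 2 fixes the model and derives the law of the winner. Sec. 3 states and proves the theorem. Sec. 4 compares the proofs step by step. No argument is deferred.

## 2 Ranks under Selection

A prompt $X$ is drawn at random. Given $X$, the candidates $Z_1,Z_2,\dots$ are i.i.d., and each receives an independent tie variable $V_i\sim\mathrm{Unif}[0,1]$. A candidate has a score $S\in[0,1]$, a correctness label $Y\in\{0,1\}$, and a reported probability $C\in[0,1]$. These are fixed measurable functions of $(X,Z,V)$, which ranges over a standard Borel space. At budget $N$, the winner is the candidate among the first $N$ whose key $(S,V)$ is largest in lexicographic order. We write $\mathbb E_N$ for expectation over the winner and $\mathbb E=\mathbb E_1$ for expectation over a single candidate.

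**Definition 1** (Calibration error)**.** Let $R=Y-C$. A *test* is a measurable function $h:[0,1]\to[-1,1]$. Put $\theta_{N,h}=\mathbb E_N[Rh(C)]$, $\Delta_N=\mathbb E_N R$, and

$$
\mathrm{ECE}_N(C)=\mathbb E_N\big|\mathbb E_N[R\mid C]\big|=\sup_h|\theta_{N,h}|. \tag{1}
$$

The two expressions agree because the best test is the sign of $\mathbb E_N[R\mid C]$. The report is *fully calibrated* at budget $N$ if $\mathbb E_N[Y\mid C]=C$ almost surely, or equivalently if $\theta_{N,h}=0$ for every test.

**Relative Rank.** Define the rank $U$ of a candidate as its chance of beating a fresh competitor on the same prompt:

$$
U=\mathbb P\big((S',V')<_{\mathrm{lex}}(S,V)\;\big|\;X,Z,V\big).
$$

**Lemma 1** (Law of the winner)**.** *For every bounded measurable function $f$ of $(X,Z,V)$ and every $N\ge1$,*

$$
\mathbb E_N f=N\,\mathbb E[U^{N-1}f]. \tag{2}
$$

*The rank of a single candidate is uniform on $[0,1]$, so the rank of the winner has distribution function $u^N$.*

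*Proof.* The keys are almost surely distinct. Given the prompt and the first candidate, the other $N-1$ candidates lose to it independently, each with probability $U$. Summing over the $N$ possible winners gives Eq. (2). Taking $f=1$ gives $\mathbb E U^{N-1}=1/N$ for all $N\ge 1$. These are the moments of the uniform law, and a law on $[0,1]$ is determined by its moments (Weierstrass's theorem). □

## 3 Calibration by Comparison

Fix an integer $K\ge1$ and put $M=K+1$. For integers $j$, let $u_j=(1+\cos(j\pi/M))/2$. Define $d_{K,N}=0$ for $1\le N\le K$, and

$$
d_{K,N}=1+2\sum_{j=1}^K(-1)^ju_j^N\qquad(N>K). \tag{3}
$$

### 3.1 The Extrapolation Bound

**Theorem 1** (Anonymous, 2026, Thm. 1)**.** *If $C$ is fully calibrated at budgets $1,\dots,K$, then*

$$
\mathrm{ECE}_N(C)\le d_{K,N}\qquad(N\ge1). \tag{4}
$$

*Moreover, some model depending only on $K$ has continuous conditional score distributions, reports $C=S$, is fully calibrated at budgets $1,\dots,K$, and satisfies*

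$$
\mathrm{ECE}_N(S)=|\Delta_N|=\tfrac3{16}\,d_{K,N}\qquad(N>K). \tag{5}
$$

The following lemma takes the place of polynomial approximation.

**Lemma 2** (Nonnegative moments)**.** *Let $W$ and $U\ge0$ be bounded random variables, and put $a_n=\mathbb E[WU^n]$. Let $k\ge0$ and $c_1,\dots,c_k\ge0$. If $W\prod_{j=1}^k(U-c_j)\ge0$ and $a_n=0$ for $0\le n<k$, then $a_n\ge0$ for all $n\ge0$.*

*Proof.* We use induction on $k$. For $k=0$, the hypothesis says $W\ge0$. For $k\ge1$, the variable $W(U-c_k)$ has moments $a_{n+1}-c_ka_n$, so it satisfies both hypotheses with $k-1$ in place of $k$. Hence $a_{n+1}\ge c_ka_n$ for all $n$. Since $a_0=0$, every $a_n$ is nonnegative. □

*Proof of Thm. 1. The step function.* Let

$$
\sigma=\operatorname{sign}\prod_{j=1}^K(U-u_j).
$$

We have $1=u_0>u_1>\dots>u_M=0$, and $\sigma=(-1)^j$ when $u_{j+1}<U<u_j$. By Lem. 1,

$$
\mathbb E_N\sigma=\sum_{j=0}^K(-1)^j\big(u_j^N-u_{j+1}^N\big)=1+2\sum_{j=1}^K(-1)^ju_j^N. \tag{6}
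$$

For $z=e^{i\pi j/M}$, we have $(-1)^j=z^M$ and $u_j=(1+z)^2/(4z)$. Since $u_{2M-j}=u_j$, Eq. (6) can be written as

$$
\mathbb E_N\sigma=\sum_{j=0}^{2M-1}(-1)^ju_j^N=4^{-N}\sum_{z^{2M}=1}z^{M-N}(1+z)^{2N}. \tag{7}
$$

If $N\le K$, every monomial in $z^{M-N}(1+z)^{2N}$ has degree strictly between $0$ and $2M$, and therefore sums to zero over the $2M$th roots of unity. Thus $\mathbb E_N\sigma=d_{K,N}$ for every $N\ge1$.

*Upper bound.* Fix a test $h$ and put $W=\sigma-Rh(C)$. Since $|Rh(C)|\le1$, we have $W\prod_{j=1}^K(U-u_j)\ge0$. By Eq. (2),

$$
N\,\mathbb E[WU^{N-1}]=d_{K,N}-\theta_{N,h}.
$$

This is zero for $N\le K$, so by Lem. 2 it is nonnegative for every $N$. Applying this to $h$ and $-h$ proves Eq. (4).

*Lower bound.* We use the model of Anonymous (2026). Let $X\sim\mathrm{Unif}[1/4,3/4]$. Each candidate draws an independent $T\sim\mathrm{Unif}[0,1]$ and has $C=S=X+T/8$. The score is continuous given $X$, and its rank is $U=T$. With $A=[3/8,3/4]$, draw the labels independently according to

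$$
\mathbb P(Y=1\mid X,U)=S+\tfrac14\,\sigma\,\mathbf 1\{S\in A\}\in[0,1].
$$

Given $U$, the score has density $2$ on $[1/4+U/8,\,3/4+U/8]$, an interval that contains $A$. Hence $\mathbb E[Rh(S)\mid U]=\frac12\sigma\int_Ah$, and Eq. (2) gives

$$
\theta_{N,h}=\tfrac12\,d_{K,N}\int_Ah(s)\,ds. \tag{8}
$$

The model is therefore fully calibrated for $N\le K$, and Eq. (4) shows that $d_{K,N}\ge0$. The absolute value of Eq. (8) is largest at $h=1$, where $\theta_{N,h}=\Delta_N=\frac3{16}d_{K,N}$. This proves Eq. (5). □

**Remark 1** (Mean calibration)**.** The upper bound treats each test separately. With $h=\pm1$, it shows that $\Delta_1=\dots=\Delta_K=0$ already implies $|\Delta_N|\le d_{K,N}$.

### 3.2 The First Unconstrained Budget

The value quoted in the introduction can be read from the same sum.

**Corollary 1** (Next budget; Anonymous, 2026)**.** *For every $K\ge1$, $d_{K,K+1}=(K+1)4^{-K}$.*

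*Proof.* Take $N=M$ in Eq. (7). Only the monomials $1$ and $z^{2M}$ of $(1+z)^{2M}$ survive the summation, and each contributes $2M$. The total is $4M\cdot4^{-M}=(K+1)4^{-K}$. □

## 4 Conclusion and Discussion

Thm. 1 follows from the law of the winner, one sum over roots of unity, and the induction in Lem. 2. The telescoping sum in Eq. (6) is common to this proof and the original one. The other steps compare as follows.

| Step | Anonymous (2026) | This proof |
|---|---|---|
| The rank is uniform and determines the winner | Quantile argument with a separate case for atoms, then a comparison of two orderings (App. A.1) | Define the rank as a winning probability and set $f=1$ in Eq. (2) |
| The step function has mean zero at budgets $N\le K$ | Chebyshev polynomials, change of variables, sine expansion, piecewise integration, and a geometric sum (App. C.2) | The geometric sum alone, applied to Eq. (6) |
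| The step function is extremal | Reduction to $L^1$ approximation, an interpolant for each $N$, its remainder formula, and the sign of a $K$th derivative (Sec. 3.1, App. C.2) | Lem. 2 |
| The model attains $\frac3{16}d_{K,N}$ | Conditioning on the score and on the rank, then reweighting a conditional law (App. C.1) | Conditioning on the rank only |

The main saving is in the third row, and it applies equally to the argument of Fitas (2026). Our proof does not construct the best $L^1$ approximant, which Thm. 1 does not require. That polynomial remains useful when calibration is only approximate, because its coefficients bound the effect of errors in the moments (Anonymous, 2026, App. C.5).
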